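# THE PRICE OF EXPLICIT FORMULAE IN FEEDBACK METHODS FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis showed that, under the linear independence constraint qualification (LICQ), a nonlinear program admits a Lipschitz feasible descent flow given by an explicit formula. We determine what explicitness costs. We consider well-scaled strongly convex problems with $n$ variables and $k$ inequalities, where $n$ is large and $2n\le k\le n^{O(1)}$. The feedback laws are static, and their direction is decided by a bounded number of rounds of polynomial sign tests of total degree $n^{O(1)}$. Up to factors polynomial in $n$, we prove that: (a) the best worst-case ratio of the Lipschitz constant to the Lyapunov decay rate is $\sigma^{-2}$, where $\sigma$ is the margin by which LICQ holds, and (b) the worst-case time to reach a small accuracy $\varepsilon$, multiplied by the Lipschitz constant, is at least $\varepsilon^{-1/2}$. Bound (b) is attained from strictly feasible points, up to a factor logarithmic in $\varepsilon$ and in the initial slack. If LICQ is replaced by Slater's condition, no such law guarantees strict descent. The lower bounds hold already for the projection of a point onto a polyhedron, where a flow defined by a quadratic program has ratio at most $1$ and needs time at most $\ln(1/\varepsilon)$.

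## 1. Introduction

Consider the Nonlinear Programming (NLP) problem

$$\min\{\theta(x):x\in S\},\qquad S:=\{x\in\mathbb R^n: g_j(x)\le0,\ j=1,\dots,k\},\tag{1.1}$$

with $C^2$ data. Assuming LICQ and compact level sets, Karafyllis [9] constructed a family of systems $\dot x=F(x)$ on $S$ with the following properties.

**Property 1:** $F(x)$ lies in the contingent cone to $S$ at $x$.

**Property 2:** $F$ is locally Lipschitz.

**Property 3:** The zeros of $F$ are the Karush–Kuhn–Tucker (KKT) points.

**Property 4:** $\nabla\theta(x)F(x)<0$ at all other points of $S$.

**Property 5:** $F$ is given by a formula that does not use the solution.

The last property distinguishes this construction. The formula of [9] needs one matrix inversion and $k$ positive parts. By contrast, the flow of Antipin [2] and the safe gradient flow of Allibhoy and Cortés [1] solve an optimization problem at every point. Karafyllis and Krstic [10] extended the explicit construction to infeasible points, again under LICQ. In safe control, Mestres, Cortés and Sontag [12] note that closed forms are available only for small numbers of constraints, and they define their own law by a minimization. It is natural to ask whether a better formula could dispense with LICQ, or be as fast as the implicit flows.

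We answer both questions for a class of formulae that contains the family of [9].

- Theorems 2.5 and 2.6 give lower bounds. With a bounded number of rounds of case distinctions, a formula needs exponential degree to dispense with LICQ. Under LICQ it needs exponential degree to converge at a problem-independent exponential rate relative to its Lipschitz constant.
- Theorems 3.1 and 3.2 give formulae of polynomial degree which show that the exponents in the lower bounds, $\sigma^{-2}$ and $\varepsilon^{-1/2}$, are exact.

Two of our tools are known. The idea of counting sign changes along a parametric family is due to Mulmuley [13], who derived parallel lower bounds from it; see also Telgarsky [15]. Parametric linear programs with exponentially many breakpoints go back to Murty [14]. We use Yarotsky's sawtooth expansion of the parabola [16], in the polyhedral form of Beach, Hildebrand and Huchette [5]. Related polyhedra appear in [6] and in the active-set lower bound of [4].

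These tools alone do not bound a convergence rate. A flow does not have to compute the solution at any one point, and under LICQ a descent direction is cheap, by [9]. The additional step is to show that Properties 1, 2 and 4 together force a *fast* field to reveal, at points fixed in advance, a sign that no small formula can compute. We know of no earlier bound on the speed of such flows in terms of the size of their formula.

Section 2 contains the lower bounds and Section 3 the matching constructions. Section 4 applies the results to the laws of [1,2,9], and Section 5 concludes. Two lemmas are proved in the Appendix.

**Notations.** Gradients are rows, a prime denotes transposition, and $|\cdot|$ is the Euclidean or induced norm. Maxima of vectors are componentwise. We write $g=(g_1,\dots,g_k)'$, denote its Jacobian by $B$, and set

$$J(x):=[\,B(x)\ \ \operatorname{diag}(g(x))\,]\in\mathbb R^{k\times(n+k)}.$$

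LICQ holds at $x\in S$ exactly when $J(x)$ has rank $k$.

## 2. Lower bounds for explicit feedback laws

We use the following assumptions, where $K\ge1$.

**(A1)** *The functions $\theta,g_j$ are convex and $C^2$, $\nabla^2\theta\succeq I$, and $S\neq\emptyset$.*

Let $x^*$ be the solution, $V:=\theta-\theta(x^*)$ and $\Omega:=\{x\in S:V(x)\le1\}$. Strong convexity gives

$$\tfrac12|x-x^*|^2\le V(x)\le\tfrac12|\nabla\theta(x)|^2\quad\text{on }S.\tag{2.1}$$

**(A2)** *On $\Omega$, the quantities $|\nabla\theta|,|\nabla^2\theta|,|g_j|,|\nabla g_j|,|\nabla^2g_j|$ are at most $K$. Some $\bar x\in\Omega$ satisfies $g_j(\bar x)\le-1/K$ for all $j$.*

Let $\mathcal C(K)$ be the class of these problems, for fixed $n$ and $k$. For $0\le\sigma\le1$, let $\mathcal C(K,\sigma)$ be the subclass with $|J(x)'\mu|\ge\sigma|\mu|$ for all $x\in S$ and $\mu\in\mathbb R^k$. A *projection problem* is one with $\nabla^2\theta\equiv I$ and affine $g$.

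**Definition 2.1:** *A field $F:S\to\mathbb R^n$ is admissible if it has Properties 1 and 2 and satisfies $\nabla\theta\,F\le0$. We denote by $L(F)$ its Lipschitz constant on $\Omega$, and set*

$$\alpha(F):=\inf\{-\nabla\theta(x)F(x)/V(x):x\in\Omega,\ x\ne x^*\}.$$

In $\mathcal C(K)$, Property 1 means that $\nabla g_jF\le0$ whenever $g_j=0$. By Nagumo's theorem [3], the solutions of an admissible field stay in $S$, and $\theta$ does not increase along them. The ratio $L/\alpha$ and the product of $L$ with a time are unchanged by a linear rescaling of time.

Next we give Property 5 a measure of size. Let $D(x)$ be the list of the values and the first and second derivatives of $\theta,g_1,\dots,g_k$ at $x$. A *law* assigns a field $F$ to each problem of some class.

**Definition 2.2:** *Let $\ell,\Delta\ge1$ be integers. A law has type $(\ell,\Delta)$ if, for each $x\in\mathbb R^n$, one procedure of the following kind finds the sign of $aF(x)$ for all row vectors $a$ and all problems of the class with $x\in S$. The procedure has at most $\ell$ rounds. In each round it reads the signs of finitely many real polynomials in $(a,D(x))$, whose degrees sum to at most $\Delta$. The choice of these polynomials, and the final answer, depend only on the signs already read.*

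Signs take values in $\{-,0,+\}$. Matrix inversions increase $\Delta$, and each level of nested maxima or case distinctions uses one round. Any dependence on $x$ is free. So is multiplication by a positive scalar gain, even one that uses $x^*$. The laws of [9] have $\ell=2$ and polynomial $\Delta$ (Example 4.1).

**Lemma 2.3:** *Consider a law of type $(\ell,\Delta)$ and problems in its class indexed by $\lambda$ in an interval. Suppose that $x$ is feasible for all of them, and that $a$ and $D(x)$ are polynomials in $\lambda$ of degree at most $2$. Then there are fewer than $(2\Delta+1)^\ell$ breakpoints such that the sign of $aF(x)$ is constant on every subinterval containing none of them.*

For an integer $q\ge1$, put

$$h:=2^{-q},\qquad c_q:=\sum_{i=1}^q4^{-i},\qquad\mathcal M:=\{-1+h,-1+3h,\dots,1-h\}.$$

The $2^q$ *cells* $[m-h,m+h]$, $m\in\mathcal M$, cover $[-1,1]$. Define $\zeta_0(\lambda):=\lambda$ and $\zeta_i:=\frac12|\zeta_{i-1}|-4^{-i}$. The next lemma adapts facts from [5,16].

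**Lemma 2.4:** *(a) On the cell with midpoint $m$, each $\zeta_i$ with $i\le q$ is affine with slope $\pm2^{-i}$ and satisfies $|\zeta_i|\le4^{-i}$. Moreover,*

$$2\sum_{i=1}^q\zeta_i(\lambda)=\lambda^2-(\lambda-m)^2-c_q.\tag{2.2}$$

*(b) Suppose that $z_0=\lambda$, and that $z_i\ge\frac12|z_{i-1}|-4^{-i}$ and $|w_i-2|\le h$ for $i=1,\dots,q$. Then $\sum_{i=1}^qw_iz_i\ge\sum_{i=1}^qw_i\zeta_i(\lambda)$.*

Both lower bounds assume that the integer $q$ satisfies

$$8(q+1)^2(2\Delta+1)^\ell\le2^q,\qquad n\ge5q+6,\qquad k\ge2n.\tag{2.3}$$

In particular, $q\ge12$.

**Theorem 2.5:** *Assume (2.3) and let $0\le\sigma\le1$. Suppose that a law of type $(\ell,\Delta)$ assigns an admissible field to every projection problem in $\mathcal C(20n,\sigma)$. Then, for one of these problems,*

$$\alpha(F)\le10^3q^2\,16^q\,\sigma^2L(F).\tag{2.4}$$

*If $\sigma=0$, Property 4 fails for one of these problems.*

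**Theorem 2.6:** *Assume (2.3) and let $0<\varepsilon\le8^{-q}/32$. Suppose that a law of type $(\ell,\Delta)$ assigns an admissible field to every projection problem in $\mathcal C(20n)$ that satisfies LICQ throughout $S$. Then one of these problems has a point $x_0\in\Omega$, with $g_j(x_0)\le-4^{-n}\varepsilon$ for all $j$, whose solution satisfies*

$$V(x(t))\ge\varepsilon\quad\text{whenever}\quad L(F)\,t\le\frac{4^{-q}}{230\sqrt\varepsilon}.\tag{2.5}$$

**Remark 2.7:** Let $\ell$ be bounded, $\Delta=n^{O(1)}$ and $k\ge2n$. For large $n$, (2.3) holds with $2^q=n^{O(1)}$. The theorems then give a ratio $L/\alpha$ of at least $n^{-O(1)}\sigma^{-2}$ and a normalized time of at least $n^{-O(1)}\varepsilon^{-1/2}$. Alternatively, take $q=\lfloor(n-6)/5\rfloor$. Then a law can escape either theorem only if $(2\Delta+1)^\ell\ge2^{n/5-O(\log n)}$. The law is allowed to depend on $\sigma$ or $\varepsilon$.

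**Proof of Theorem 2.5:** *Step 1: A linear system whose solvability oscillates.* For $\lambda\in[-1,1]$ and $u=(u_0,\dots,u_q)'$, let $a_1(\lambda)u,\dots,a_{2q+2}(\lambda)u$ be the forms

$$-u_0,\qquad\pm\tfrac\lambda2u_0-\tfrac14u_0-u_1,\qquad\pm\tfrac12u_{i-1}-4^{-i}u_0-u_i\quad(2\le i\le q),$$

$$\frac1{2q}\Big(2\sum_{i=1}^qu_i-\big(\lambda^2-c_q-\tfrac12h^2\big)u_0\Big).$$

Each $a_j$ has norm at most $2$. Put $\eta:=h^2/(12q)$. For every $m\in\mathcal M$:

(i) If $\lambda=m$, no $u$ makes all the forms negative. Otherwise we could normalize $u_0=1$. Lemma 2.4 would give $2\sum_{i\ge1}u_i\ge\lambda^2-c_q$, and the last form would be positive.

(ii) If $\lambda=m+h$, the vector $\hat u:=(1,\zeta_1(\lambda)+2\eta,\dots,\zeta_q(\lambda)+2\eta)'$ makes all the forms at most $-\eta$. By (2.2), the last form equals $2\eta-h^2/(4q)=-\eta$. The other inequalities follow from the recursion for $\zeta_i$. Also, $|\hat u|^2+\eta^2\le2$.

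*Step 2: The problems.* List each form twice, obtaining $a_1,\dots,a_N$ with $N=4q+4$. Write the first $5q+6$ coordinates of $x$ as $(u,\tau,y)\in\mathbb R^{q+1}\times\mathbb R\times\mathbb R^N$. Define

$$\theta(x)=\tau+\tfrac12|x|^2,\qquad g_j(x)=a_j(\lambda)u-\tau+\sigma y_j\quad(j\le N),\qquad g_j\equiv-1\quad(j>N).$$

We have $-\frac12\le\theta(x^*)\le0$. On $\Omega$ it follows that $|\nabla\theta|\le2$, $|x|\le3$, $|\nabla g_j|\le3$ and $|g_j|\le9$. The point with $\tau=\frac14$ and all other coordinates zero serves as $\bar x$. Finally,

$$|J'\mu|^2\ge\sigma^2\sum_{j\le N}\mu_j^2+\sum_{j>N}\mu_j^2.$$

Hence these are projection problems in $\mathcal C(20n,\sigma)$.

For $i\le N$, let $x^i$ have $y_i=-\sigma$ and all other coordinates zero. The points $0$ and $x^i$ lie in $\Omega$. Every constraint $j\le N$ with $j\ne i$ is active at $x^i$.

*Step 3: Choice of $\lambda$.* Denote the components of $F$ by $F_u,F_\tau,F_{y_j}$. Apply Lemma 2.3 to the functions $\lambda\mapsto a_j(\lambda)F_u(x^i)$, of which at most $8(q+1)^2$ are distinct. By (2.3), they have fewer than $2^q$ breakpoints in total. So one of the disjoint intervals $[m,m+h]$ contains none.

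Fix $\lambda=m+h$ for that interval. All the signs agree with those at $\lambda=m$. By (i), for every $i$ there is a $j$ with

$$a_jF_u(x^i)\ge0.\tag{2.6}$$

Since each form is listed twice, we may take $j\ne i$.

*Step 4: A point of slow descent.* Choose $i$ to minimize $F_{y_i}(0)$, and take $j\neq i$ as in (2.6). Property 1 at $x^i$ gives $F_\tau(x^i)\ge\sigma F_{y_j}(x^i)$. Since $F_{y_j}(0)\ge F_{y_i}(0)$ and $|x^i|=\sigma$,

$$\nabla\theta(x^i)F(x^i)=F_\tau(x^i)-\sigma F_{y_i}(x^i)\ge\sigma\big(F_{y_j}(x^i)-F_{y_i}(x^i)\big)\ge-\sqrt2\,\sigma^2L(F).$$

By (ii), the point $\frac\eta2(\hat u,-\eta,0)$ is feasible, and $\theta$ is at most $-\eta^2/4$ there. Thus $V(x^i)\ge\eta^2/4$. It follows that $\alpha(F)\le4\sqrt2\,\eta^{-2}\sigma^2L(F)$, which implies (2.4).

If $\sigma=0$, then $\nabla\theta F$ vanishes at $x^i=0$. This point is not optimal, so by convexity it is not a KKT point. ◁

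**Proof of Theorem 2.6:** *Step 1: The problems.* Define $\rho>0$ by $\varepsilon=\rho^2h^2/32$, so that $\rho^2\le h$. Write $x=(\xi,z_1,\dots,z_{n-1})$. For $|\lambda|\le1-h/2$, put $z_0:=\rho\xi+\rho^2\lambda$ and

$$\theta(x)=\tfrac12(\xi-2\rho\lambda)^2+\sum_{i=1}^{n-1}\big(2z_i+\tfrac12z_i^2\big).$$

The constraints are

$$\pm\tfrac12z_{i-1}-4^{-i}\rho^2-z_i\le0\quad(1\le i\le q),\qquad-z_i\le0\quad(q<i<n),\tag{2.7}$$

and the remaining $g_j$ are identically $-1$.

We first check LICQ. Both constraints of a pair $i$ in (2.7) are active only if $z_{i-1}=0$ and $z_i=-4^{-i}\rho^2$. In that case induction gives $z_l\ge4^{-l}\rho^2$ for $i<l\le q$. Hence at most one pair is doubly active.

In the coordinates $(z_0,\dots,z_{n-1})$, the active constraint functions can therefore be given arbitrary values. A doubly active pair determines $z_{i-1}$ and $z_i$, and we solve for the other coordinates moving outward from these two. If there is no such pair, we start from $z_0$. Thus the active gradients are independent.

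For $|s|\le h/2$, define the feasible points

$$x^\flat(s):=\big(\rho s,\ \rho^2\zeta_1(\lambda+s),\dots,\rho^2\zeta_q(\lambda+s),\ 0,\dots,0\big),$$

$$x^\sharp(s):=\big(\rho s,\ 2^{-1}\rho^2,\dots,2^{-(n-1)}\rho^2\big).$$

The point $x^\sharp(s)$ does not depend on $\lambda$, and all its slacks are at least $4^{-n}\rho^2\ge4^{-n}\varepsilon$. Both points satisfy $\sum_{i\ge1}|z_i|\le\rho^2$, and both lie in

$$\Sigma:=\{x\in S:\theta(x)\le5\rho^2\}.$$

On $S$ we have $z_i\ge-4^{-i}\rho^2$ for $i\ge1$. Consequently,

$$V\le6\rho^2\le1\quad\text{and}\quad\sum_{i\ge1}|z_i|\le4\rho^2\qquad\text{on }\Sigma.\tag{2.8}$$

On $\Omega$ we have $\theta\le2$, which gives $|\nabla\theta|\le2\sqrt n$, $|x|\le4\sqrt n$ and $|g_j|\le8\sqrt n+1$. Also $|\nabla g_j|\le2$. Adding $1/(10n)$ to each of the coordinates $z_1,\dots,z_{n-1}$ of $x^\sharp(0)$ lowers every function in (2.7) by at least $1/(20n)$, and raises $\theta$ by less than $\frac12$. So the problems belong to $\mathcal C(20n)$.

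*Step 2: Along $x^\flat$, the direction of motion is forced.* Let $\lambda=m+eh/2$, with $m\in\mathcal M$ and $e=\pm1$, and let $|s|<h/2$. By Lemma 2.4(a),

$$\frac{d}{ds}\theta(x^\flat(s))=\rho^2\Big(s-eh+\rho^2\sum_{i=1}^q\zeta_i\frac{d\zeta_i}{d\lambda}\Big).$$

The last term in the bracket has modulus at most $h/7$. Hence the derivative has sign $-e$.

Apply Lemma 2.4(b) with $w_i=2+\rho^2\zeta_i(\lambda+s)$. It shows that, for $\tilde s$ near $s$, the linear form $\nabla\theta(x^\flat(s))$ is minimized over $S\cap\{\xi=\rho\tilde s\}$ at $x^\flat(\tilde s)$. Since $S$ is a polyhedron, every $d$ in the contingent cone at $x^\flat(s)$ therefore satisfies

$$\nabla\theta(x^\flat(s))\,d\ \ge\ \frac{d_\xi}{\rho}\,\frac{d}{ds}\theta(x^\flat(s)).$$

So $\nabla\theta(x^\flat(s))d\le0$ implies $e\,d_\xi\ge0$. We use this first with $d=F(x^\flat(s))$, and then with $d=x^*-x^\flat(s)$ and $s\to eh/2$. Writing $\xi^*$ for the first coordinate of $x^*$, we get

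$$eF_\xi(x^\flat(s))\ge0,\qquad e\,\xi^*\ge\rho h/2.\tag{2.9}$$

*Step 3: Along $x^\sharp$, the formula often misses this direction.* For the problem with $\lambda=m+eh/2$, define the closed set

$$E(m,e):=\{s\in[-h/4,h/4]:eF_\xi(x^\sharp(s))\le0\}.$$

Fix $s$ and apply Lemma 2.3 to $\lambda\mapsto F_\xi(x^\sharp(s))$. By (2.3), at least $2^{q-1}$ of the disjoint intervals $[m-h/2,m+h/2]$ contain no breakpoint. For each such $m$ the signs at the two endpoints agree, so $s\in E(m,1)\cup E(m,-1)$.

Integrating over $s$, we find that the measures of the $2^{q+1}$ sets $E(m,e)$ sum to at least $2^{q-1}h/2$. Fix $m$ and $e$ such that $E:=E(m,e)$ has measure at least $h/8$.

*Step 4: Crossing $E$ is slow.* Let $s\in E$. By (2.9) and continuity, $F_\xi$ vanishes somewhere on the segment from $x^\flat(s)$ to $x^\sharp(s)$. By (2.8), every point of $\Sigma$ with $\xi=\rho s$ is within $5\rho^2$ of this zero. Thus

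$$|F_\xi(x)|\le5\rho^2L(F)\quad\text{for all }x\in\Sigma\text{ with }\xi\in\rho E.$$

Start at $x_0=x^\sharp(-eh/4)$. The solution stays in $\Sigma$. By (2.1) and (2.9), we have $V\ge\frac12(\rho h/4)^2=\varepsilon$ whenever $e\xi\le\rho h/4$. If $V(x(t))<\varepsilon$, then $\xi$ has passed through all of $\rho E$, and

$$\frac{\rho h}8\le\int_{\{r\le t:\ \xi(r)\in\rho E\}}|\dot\xi(r)|\,dr\le5\rho^2L(F)\,t.$$

Therefore $L(F)t\ge h/(40\rho)=h^2/(40\sqrt{32\varepsilon})$. Since $40\sqrt{32}<230$, (2.5) follows. ◁

**Remark 2.8:** The same bound holds for the number of explicit Euler steps, provided that the step sizes are at most $1/L(F)$, the iterates are feasible and $\theta$ does not increase. Indeed, the zeros found in Step 4 give $|F_\xi|\le L(F)(\operatorname{dist}(\xi,\rho E)+5\rho^2)$ on $\Sigma$. So one step crosses a part of $\rho E$ of measure at most $5\rho^2$.

## 3. Explicit feedback laws that attain the bounds

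In this section, $X\lesssim Y$ means $X\le(2kK)^CY$ for an absolute constant $C$. Fix $\sigma\in(0,1]$. Where LICQ holds, define

$$\hat c:=(\nabla\theta,0)'\in\mathbb R^{n+k},\qquad J^\dagger:=J'(JJ')^{-1},\qquad v:=(J^\dagger)'\hat c,\qquad r:=\hat c-J'v,$$

$$w:=\max(v,g),\qquad M:=1+|v|^2+\sigma^{-2}|r|^2,\qquad d:=-\frac{\sigma^{-2}r+J^\dagger w}{M}.\tag{3.1}$$

Let $F$ consist of the first $n$ components of $d$. The vector $-v$ is the multiplier function of Glad and Polak [8], and the splitting into a tangential term and a multiplier term follows [9]. The clipping at $g$ yields exponential decay. The weights $\sigma^{-2}$ and $1/M$ yield the optimal Lipschitz constant.

**Theorem 3.1:** *The law (3.1) has type $(2,6k^2)$. It has Properties 1–4 for every problem (1.1) with $C^2$ data that satisfies LICQ throughout $S$. On $\mathcal C(K,\sigma)$ it satisfies $\alpha(F)\gtrsim1$ and $L(F)\lesssim\sigma^{-2}$.*

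**Theorem 3.2:** *For every $K\ge1$ and $\varepsilon\in(0,1]$ there is a law of type $(2,O(k(n+k)))$ on $\mathcal C(K)$ with the following properties. Its fields are admissible, have Properties 1–4 when LICQ holds throughout $S$, and satisfy $L(F)\lesssim\varepsilon^{-1/2}$. If $x_0\in\Omega$ and $g_j(x_0)\le-s_0$ for all $j$, where $0<s_0\le1$, then $V(x(t))<\varepsilon$ at some time*

$$t\lesssim\ln\frac2{\varepsilon s_0}.$$

**Remark 3.3:** Take $K=20n$ and $2n\le k\le n^{O(1)}$, in the setting of Remark 2.7. Then Theorem 3.1 matches Theorem 2.5 up to a factor $n^{O(1)}$. Theorem 3.2, with $s_0=4^{-n}\varepsilon$, matches Theorem 2.6 up to a factor $n^{O(1)}\ln(1/\varepsilon)$.

**Proof of Theorem 3.1:** *Type.* The first round reads the signs of the $k$ polynomials $\det(JJ')(v_j-g_j)$, each of degree at most $2k+1$. Once these are known, $\det(JJ')^2M\,aF$ is a known polynomial of degree at most $4k+2$. The second round reads its sign.

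*Properties 1–4.* Property 2 holds because $J$ is $C^1$ and has full rank. Since $Jr=0$, we have $Jd=-w/M$, that is,

$$\nabla g_jF=-w_j/M-g_jd_{n+j}.\tag{3.2}$$

If $g_j=0$, then $w_j\ge0$. This proves Property 1.

Put $\mu_j:=-v_j$ if $v_j<g_j$, and $\mu_j:=0$ otherwise. Set $\bar v:=v+\mu$. Then $\mu\ge0$ and

$$\nabla\theta\,F=-\frac EM,\qquad E:=\sigma^{-2}|r|^2+|\bar v|^2-\mu'g,\qquad\hat c+J'\mu=r+J'\bar v.\tag{3.3}$$

The three terms of $E$ are nonnegative. If $E=0$, then $\mu$ is a KKT multiplier. Conversely, at a KKT point with multiplier $\mu^*$ we have $\hat c=-J'\mu^*$. Hence $v=-\mu^*$, $r=0$ and $w=0$, so $F=0$. This proves Properties 3 and 4.

*Decay rate.* Let $x\in\Omega$. Strong convexity of $\theta+\mu'g$ and (3.3) give

$$V\le\tfrac12|\nabla\theta+\mu'B|^2-\mu'g\lesssim E.$$

By (2.1), $|\bar x-x|\le3$. Convexity of $g$ then yields

$$|\mu|/K\le-\mu'g(\bar x)\le-\mu'g(x)+3|B'\mu|\lesssim|J'\mu|.$$

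Now $J'\mu=J'\bar v-J'v$ and $|J'v|\le|\hat c|\le K$. Hence $|v|\lesssim1+|\bar v|$ and $M\lesssim1+E$. Since $V\le1$, we obtain $VM\lesssim V+E\lesssim E$. Thus $\alpha(F)\gtrsim1$.

*Lipschitz constant.* The set $\Omega$ is convex, so it suffices to bound derivatives almost everywhere along segments of unit speed. Differentiating $\hat c=r+J'v$, $Jr=0$ and the definition of $J^\dagger$ gives

$$\dot v=(J^\dagger)'(\dot{\hat c}-\dot J'v)+(JJ')^{-1}\dot Jr,\qquad\dot r=(I-J^\dagger J)(\dot{\hat c}-\dot J'v)-J^\dagger\dot Jr,$$

$$\tfrac{d}{dt}J^\dagger=(I-J^\dagger J)\dot J'(JJ')^{-1}-J^\dagger\dot JJ^\dagger.$$

Here $|J^\dagger|\le\sigma^{-1}$, $|(JJ')^{-1}|\le\sigma^{-2}$, and $|\dot{\hat c}|,|\dot J|,|\dot g|\lesssim1$. Therefore

$$|\dot v|+|\dot w|+\sigma^{-1}|\dot r|\lesssim\sigma^{-1}\sqrt M,\qquad|\dot M|\lesssim\sigma^{-1}M,\qquad|\tfrac{d}{dt}J^\dagger|\lesssim\sigma^{-2}.$$

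Also $|w|\le|v|\le\sqrt M$. So the numerator of $d$ has norm at most $2\sigma^{-1}\sqrt M$, and its derivative has norm $\lesssim\sigma^{-2}\sqrt M$. The quotient rule gives $|\dot d|\lesssim\sigma^{-2}$. ◁

**Proof of Theorem 3.2:** We combine Dikin's affine scaling direction [7] with a centering term, and use a potential of Karmarkar's form [11]. The metric is regularized just enough to control the Euclidean Lipschitz constant.

*Step 1: An interior field.* At strictly feasible points put

$$c:=(\nabla\theta)',\qquad s_j:=-g_j,\qquad b_j:=(\nabla g_j)'/s_j,\qquad b:=\sum_jb_j,$$

$$\nu:=\sum_j1/s_j,\qquad\omega:=\nu+\varepsilon\nu^2,\qquad H:=\sum_jb_jb_j'+\omega I.$$

Write $|y|_*^2:=y'H^{-1}y$. Set $\kappa:=1/(14K)$ and $\delta:=\kappa^2/(2k)$. Where $c\ne0$, define

$$\beta:=\frac{b'H^{-1}c}{|c|_*},\qquad p:=b+(\delta-\beta)\frac c{|c|_*},\qquad\gamma:=\frac{|c|^2}{|c|^2+\varepsilon},\qquad F_0:=-\gamma H^{-1}p.$$

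Put $F_0:=0$ elsewhere on $S$. Since $|b_j|_*\le1$, we have $|\beta|\le|b|_*\le k$. With $\pi:=(|b|_*^2-\beta^2)^{1/2}$,

$$c'F_0=-\gamma\delta|c|_*,\qquad b'F_0=-\gamma(\pi^2+\delta\beta).\tag{3.4}$$

*Step 2: Its Lipschitz constant.* On $\Omega$ we have $\omega\ge\nu\ge1/K$, $H\succeq\omega I$ and $|H|\lesssim\nu^2$. Along a strictly feasible segment of unit speed, $|\dot\omega|\lesssim\nu\omega$ and $|\dot b_j|_*\lesssim\nu$. Hence

$$|H^{-1/2}\dot HH^{-1/2}|\lesssim\nu,\qquad\frac{|\dot c|_*}{|c|_*}\lesssim\frac{\nu}{\sqrt\omega\,|c|}.$$

The product rule gives $|p|_*\lesssim1$ and $|\dot\beta|+|\dot p|_*\lesssim\nu+\nu/(\sqrt\omega|c|)$. Therefore

$$\Big|\frac d{dt}(H^{-1}p)\Big|\lesssim\frac\nu{\sqrt\omega}+\frac\nu{\omega|c|}\le\frac1{\sqrt\varepsilon}+\frac1{|c|}.$$

Since $\gamma/|c|\le\varepsilon^{-1/2}$ and $|\dot\gamma|\lesssim\varepsilon^{-1/2}$, we get $|\dot F_0|\lesssim\varepsilon^{-1/2}$.

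The bound $|F_0|\lesssim\gamma\omega^{-1/2}$ shows that $F_0$ is continuous where $c$ or some $s_j$ vanishes. The strictly feasible points form a dense convex subset of $\Omega$, and $c$ has at most one zero. Hence $L(F_0)\lesssim\varepsilon^{-1/2}$. The same argument applies, with other constants, on every larger level set. By (3.4), $F_0$ is admissible.

*Step 3: A potential decreases.* Let $x\in\Omega$ be strictly feasible with $V=V(x)\ge\varepsilon$. Put $y:=x^*+\frac V2(\bar x-x^*)$ and $f:=y-x$. By convexity and (2.1),

$$|f|\le3\sqrt V,\qquad c'f\le-\frac V2,\qquad R_j:=1-b_j'f\ge\frac{s_j(y)}{s_j(x)}\ge\frac V{2Ks_j(x)}.$$

Let $R:=\sum_jR_j$, so that $V\nu\le2KR$. Then

$$f'Hf\le k+R^2+9V\nu+9(V\nu)^2\le49K^2(k+R)^2.$$

For every $\Lambda\ge4k/V$ we have $(\Lambda c+b)'f\le-(k+R)$. By the Cauchy–Schwarz inequality,

$$(\Lambda|c|_*+\beta)^2+\pi^2=|\Lambda c+b|_*^2\ge(7K)^{-2}=4\kappa^2.\tag{3.5}$$

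Let $W:=4k\ln V-\sum_j\ln s_j$. By (3.4),

$$\nabla W\,F_0=-\gamma\big[\pi^2+\delta\big(4k|c|_*/V+\beta\big)\big].$$

If $\pi\ge\kappa$, the bracket is at least $\kappa^2-\delta k\ge\delta\kappa$. If $\pi<\kappa$, then (3.5) gives $\big|\Lambda|c|_*+\beta\big|\ge\kappa$ for all $\Lambda\ge4k/V$. The expression $\Lambda|c|_*+\beta$ is positive for large $\Lambda$, so it is at least $\kappa$ at $\Lambda=4k/V$. Again the bracket is at least $\delta\kappa$.

By (2.1), $\gamma\ge\frac23$. Thus $\nabla W\,F_0\le-\frac23\delta\kappa$.

*Step 4: Removing the boundary equilibria.* Let $G$ be the field (3.1) with $\sigma=1$, multiplied by $\det(JJ')^2M$. The vector $\det(JJ')^2Md$ is a polynomial in the first-order data and in

$$\max\big(\operatorname{adj}(JJ')J\hat c,\ \det(JJ')g\big).$$

This expression defines $G$ on all of $S$. It vanishes where $JJ'$ is singular, because $J'\operatorname{adj}(JJ')=0$ there.

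So $G$ is admissible. By (3.2) and $-w_j\le s_j$, there is a constant $C_1=C_1(n,k,K)$ such that $L(G)\le C_1$ and $\nabla g_jG\le C_1s_j$ on $\Omega$. Define

$$F:=F_0+\frac{\delta\kappa}{6kC_1}\,G.$$

This field is admissible and $L(F)\lesssim\varepsilon^{-1/2}$. The field $F_0$ vanishes at the KKT point, so under LICQ the field $F$ inherits Properties 3 and 4 from $G$.

While $V\ge\varepsilon$, we have $\dot W\le-\delta\kappa/2$. Since $s_j\le K$, this also keeps the solution strictly feasible. Initially $W\le k\ln(1/s_0)$, whereas $W\ge4k\ln\varepsilon-k\ln K$ as long as $V\ge\varepsilon$. The time bound follows.

*Step 5: Type.* The first round reads the signs of the $g_j$, of $|c|^2$, and of the $k$ polynomials that resolve the maximum in $G$. Then $aF$ is either a polynomial or has the form $A_1+A_2/\sqrt{A_3}$, with rational functions $A_i$ of degree $O(nk)$. Its sign is determined by the signs of the numerators and denominators of $A_1$, $A_2$ and $A_1^2A_3-A_2^2$. The second round reads these. ◁

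## 4. Examples

**Example 4.1:** Consider formula (2.4) of [9] without equality constraints. Let its parameters $R_1,R_2,a_i,b_i,c_i$ be any functions of $x$ allowed there, fixed independently of the problem. Let $p$ be the largest of its exponents $p_i$, and put $Q=BB'-\operatorname{diag}(g)$.

A first round reads the signs of the entries of $\operatorname{adj}(Q)B(\nabla\theta)'$. After that, $(\det Q)^{2p+2}aF$ is a known polynomial. So the law has type $(2,O(k^2+pk))$, and the lower bounds under LICQ apply to it however these parameters are tuned.

This family does not attain the bound of Theorem 2.5. For $\min\{x^2/2:-x\le0\}$, which lies in $\mathcal C(2,1)$, every member satisfies $F(x)=O(x^2)$, so $\alpha(F)=0$. The law (3.1) has $\alpha(F)>0$ on this problem.

**Example 4.2:** On a projection problem, the flows of [1] and [2] with unit gains both reduce to $F(x)=x^*-x$. Hence $L(F)=1$, $\alpha(F)\ge1$ and $V(x(t))\le e^{-t}V(x_0)$, whatever the value of $\sigma$.

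This law has type $(2,2^{O(k)})$. The first round tests the KKT conditions for every independent set of constraints, and the second reads the sign of $a(x^*-x)$. Thus, for $k=2n$ and a bounded number $\ell\ge2$ of rounds, degree $2^{\Theta(n)}$ is both necessary and sufficient for a problem-independent ratio $L/\alpha$ on the projection problems of $\mathcal C(20n)$.

## 5. Conclusions

For formulae of polynomial degree with boundedly many rounds, the LICQ hypothesis of [9] cannot be weakened to Slater's condition in high dimension. Under LICQ, such formulae must pay a factor $\sigma^{-2}$ in the ratio $L/\alpha$ and a factor $\varepsilon^{-1/2}$ in the normalized time. Both exponents are attained.

We have not optimized the polynomial factors, and we do not know whether the logarithm in Remark 3.3 is needed. The lower bounds concern static Lipschitz descent laws of the type in Definition 2.2. They do not cover controllers with auxiliary states, directions that depend transcendentally on the data, or line searches with step sizes larger than $1/L$.

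## Appendix

**Proof of Lemma 2.3:** Suppose that after $i$ rounds we have $N_i$ breakpoints, and that all signs read so far are constant on each complementary interval. We start with $N_0=0$.

On each of these at most $N_i+1$ intervals, the next round uses a fixed list of polynomials. As polynomials in $\lambda$, their degrees sum to at most $2\Delta$. Those that do not vanish identically have at most $2\Delta$ zeros in total, and we add these zeros as breakpoints. Hence $N_{i+1}+1\le(2\Delta+1)(N_i+1)$, and so $N_\ell<(2\Delta+1)^\ell$. ◁

**Proof of Lemma 2.4:** (a) The function $4^i\zeta_i$ is the $i$-th iterate of the map $\lambda\mapsto2|\lambda|-1$. It maps each of the $2^i$ equal subintervals of $[-1,1]$ affinely onto $[-1,1]$. This gives the slopes and the bounds, and shows that $\zeta_q=\pm h(\lambda-m)$ on the cell with midpoint $m$.

Squaring the identity $\zeta_i+4^{-i}=\frac12|\zeta_{i-1}|$ yields

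$$2\zeta_i=4^{i-1}\zeta_{i-1}^2-4^i\zeta_i^2-4^{-i}.$$

Summing over $i$ proves (2.2).

(b) Write $z_i=\frac12|z_{i-1}|-4^{-i}+p_i$ with $p_i\ge0$. Replace one $p_i$ by zero, keeping the others fixed. This lowers $z_i$ by $p_i$ and changes $z_{i+j}$ by at most $2^{-j}p_i$. Since

$$\sum_{j=1}^{q-i}2^{-j}w_{i+j}\le(2+h)(1-2h)\le2-h\le w_i,$$

the weighted sum does not increase. After all the $p_i$ have been replaced by zero, we have $z_i=\zeta_i(\lambda)$. ◁
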